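# On the sample complexity of comparative learning with a known marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparative learning, labels are generated by a function from a source class $S$, and the learner must predict as well as the best member of a benchmark class $B$. Hu and Peale characterized the distribution-free classification problem. We characterize the problem when the marginal distribution is known. For binary labels and every bounded loss, a covering number determines learnability exactly and determines the sample complexity up to a polynomial factor in the accuracy. For the square loss and noisy labels, we determine the sample complexity up to a *constant* factor, through a Gaussian quantity that depends only on $L^2$ distances. The main step shows that binary regression and Gaussian white noise have the same minimum mean squared errors up to a constant change of sample size, with no smoothness, convexity or entropy assumption. For the zero-one loss, we prove that no such geometric characterization exists.

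## 1 Introduction

Classical learning theory gives one hypothesis class one of two roles: it generates the labels, or it sets the standard that the learner must meet. *Comparative learning* [HP23] assigns these roles to different classes. For example, a scientific model may describe how outcomes arise, while the aim is to match the best of a family of deployed predictors. The problem can be easy even when neither class is learnable by itself.

Formally, an unknown source $s\in S$ gives the conditional mean of the label. The learner seeks a predictor $f$ with small excess risk
$$\mathcal E(f,s)=\mathcal R(f,s)-\inf_{b\in B}\mathcal R(b,s).\tag{1}$$
We study this problem when the marginal $\mu$ of the covariates is known. This is the setting of Benedek and Itai [BI91], and the usual idealization of semi-supervised learning [BLP08].

Two characterizations come close. If $\mu$ is unknown and arbitrary, classification is governed by the mutual VC dimension of $S$ and $B$ [HP23]. If $\mu$ is known and $S=B$, it is governed by metric entropy [BI91]. Hu and Peale showed that with a known marginal, and also in regression, the roles of $S$ and $B$ are no longer symmetric, which rules out mutual dimensions. To our knowledge, the known-marginal problem has remained without a characterization.

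The standard theory of regression does not supply one. It determines $\mathbb E\|\hat f-s\|^2$ up to a multiplicative constant [YB99]. In (1), however, we subtract a benchmark error that may be far larger than the desired accuracy, so no constant may be lost in the risk. We therefore ask:

> *Given the marginal, which properties of the two classes determine the number of labels needed to compete with the benchmark?*

Our contributions are the following.

- We show that $L^2(\mu)$ geometry does not determine the sample complexity under the zero-one loss. Isometric problems can differ by a factor of order $1/\varepsilon$ (Section 3.1).
- We compare labeled examples with Gaussian white noise in both directions, for every finitely supported prior and every Hilbert-valued target (Section 3.2).
- We extend the Benedek–Itai theorem to two classes, for every bounded loss and for proper and improper learners. We also identify the smallest excess risk that can be approached with finitely many labels (Section 4.1).
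- For the square loss and sources bounded by $c<1$, we show that the sample complexity lies between $(1-c^2)T$ and essentially $T$. Here $T$ depends only on distances within $S$ and from $S$ to $B$ (Section 4.2).

The last result does not come from simulating one experiment by the other. A binary label and a very noisy Gaussian observation reduce the posterior variance of any quantity by comparable amounts, whatever the current posterior is. We can therefore exchange observations one at a time without losing anything in the risk.

## 2 Comparative learning with a known marginal

### 2.1 Preliminaries and the learning problem

Let $(\mathcal X,\mu)$ be a probability space with $L^2(\mu)$ separable. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm. The source class $S$ is a nonempty set of measurable functions $\mathcal X\to[-1,1]$. Under $P_s$,
$$X\sim\mu,\qquad Y\in\{-1,1\},\qquad \mathbb E[Y\mid X]=s(X).$$
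Sources with values in $\{-1,1\}$ give deterministic labels. Under $P_0$ the labels are fair coins, and $dP_s/dP_0=1+ys(x)\le2$.

For a loss $\ell$, define $\mathcal R(f,s)=\mathbb E_{P_s}\ell(f(X),Y)$ and $\mathrm{opt}(s)=\inf_{b\in B}\mathcal R(b,s)$, where $B$ is nonempty. A learner knows $\mu$, $S$ and $B$, may be randomized, and returns a member of a nonempty output class $G$. Taking $G=B$ gives proper learning. Unless stated otherwise, $G$ contains all predictors, and the excess risk may then be negative.

**Definition 1 (Sample complexity).** We write $n(\varepsilon)$ for the least $n$ such that some learner, given $n$ independent examples from $P_s$, has $\mathbb E\,\mathcal E(\hat f,s)\le\varepsilon$ for every $s\in S$. If there is none, $n(\varepsilon)=\infty$.

Section 4.3 treats guarantees in probability. For the zero-one loss, $\mathcal R(f,s)=(1-\langle f,s\rangle)/2$. For the square loss with predictions in $[-1,1]$ and any $B\subseteq L^2(\mu)$,
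$$\mathcal E(f,s)=\|f-s\|^2-\operatorname{dist}(s,B)^2.\tag{2}$$
Allowing arbitrary $[-1,1]$-valued labels with conditional mean $s$ does not change $n(\varepsilon)$ for the square loss. Binary labels are a special case, and unbiased random rounding reduces every other case to them.

### 2.2 Two complexity measures

**Definition 2 (Competitive cover).** The number $\mathcal N(\varepsilon)$ is the least size of a set $F\subseteq G$ such that every $s\in S$ has some $f\in F$ with $\mathcal E(f,s)\le\varepsilon$.

Such a set need not approximate either class in any metric.

For the second measure, let $W$ be the centered Gaussian process on $L^2(\mu)$ with covariance $\langle\cdot,\cdot\rangle$. The *white noise observation* of $s$ at time $t\geq 0$ is the process
$$Z_t(h)=t\langle s,h\rangle+\sqrt t\,W(h).$$
The sum of independent observations at times $t$ and $t'$ is a sufficient statistic for $s$, and it has the law of $Z_{t+t'}$.

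**Definition 3 (Denoising time).** Let
$$\Gamma(t)=\sup_\pi\ \mathbb E_{s\sim\pi}\Big[\|s-\mathbb E[s\mid Z_t]\|^2-\operatorname{dist}(s,B)^2\Big],$$
where $\pi$ ranges over finitely supported priors on $S$. The *denoising time* is $T(\varepsilon)=\inf\{t\ge0:\Gamma(t)\le\varepsilon\}$.

The function $\Gamma$ is non-increasing. Each expectation is a finite-dimensional Gaussian integral that is invariant under translations and rotations. Hence $T$ depends only on the numbers $\|s-s'\|$ and $\operatorname{dist}(s,B)$.

## 3 Motivating the square loss: A hardness result

### 3.1 Isometric classification problems with different sample complexities

For a single binary class, the Benedek–Itai bounds involve only $L^2(\mu)$ distances. For two classes, these distances cannot give sharp bounds under the zero-one loss.

**Proposition 1.** *Let $c\in(0,1]$ and $0<\varepsilon\le c/5$. For every sufficiently large $d$, there are two problems $(\mu,S,B)$, with $\{-c,c\}$-valued sources and binary benchmarks, in which all corresponding inner products among sources and benchmarks agree. Their sample complexities under the zero-one loss satisfy*
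$$n_{\mathrm I}(\varepsilon)\le\lceil26\,\varepsilon^2d/c^4\rceil\qquad\text{and}\qquad n_{\mathrm{II}}(\varepsilon)\ge2\varepsilon d/c-1.$$

The proof is in Appendix A.1. The first problem uses halfspaces, where a few examples say a little about every test point. The second uses parities, where they say a lot about a few test points. The zero-one loss rewards these two kinds of information differently.

### 3.2 Labeled examples and white noise

Under squared error this distinction disappears. Let $\theta$ be a random element of a finite set. For each of its values, let $s_\theta:\mathcal X\to[-1,1]$ be measurable, and let $g(\theta)$ lie in a Hilbert space. Write $\mathrm{mmse}^{\mathrm{lab}}_n(g)$ for $\mathbb E\|g-\mathbb E[g\mid\text{data}]\|^2$ when the data are $n$ examples from $P_{s_\theta}$. Write $\mathrm{mmse}^{\mathrm{wn}}_t(g)$ for the same quantity when the data are the white noise observation of $s_\theta$ at time $t$. Let $N_t$ be an independent Poisson variable with mean $t$.

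**Theorem 1 (Comparison of experiments).** *For every prior and every $g$, the following hold.*

*(a) For all $t\geq 0$, $\ \mathbb E\,\mathrm{mmse}^{\mathrm{lab}}_{N_t}(g)\le\mathrm{mmse}^{\mathrm{wn}}_t(g)$.*

*(b) If $|s_\theta|\le c<1$ for all $\theta$, then for all $n$, $\ \mathrm{mmse}^{\mathrm{wn}}_{n/(1-c^2)}(g)\le\mathrm{mmse}^{\mathrm{lab}}_n(g)$.*

Theorem 1 is proved in Appendix A.2. Nothing in it depends on the number of sources or on their regularity.

## 4 Sample complexity bounds for comparative learning

### 4.1 A covering bound for all bounded losses

Write $s_k\rightharpoonup\bar s$ for weak convergence in $L^2(\mu)$, and define
$$\Delta=\sup\Big\{\inf_{f\in G}\mathcal R(f,\bar s)-\liminf_k\mathrm{opt}(s_k)\ :\ s_k\in S,\ s_k\rightharpoonup\bar s\Big\}.$$
The limit $\bar s$ takes values in $[-1,1]$ but need not belong to $S$.

**Theorem 2.** *Let the loss take values in $[0,1]$, and let $S$, $B$ and $G$ be arbitrary.*

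*(a) For $\varepsilon\in[-1,1]$ and $\gamma\in(0,1]$,*
$$\tfrac12\log_2\mathcal N(\varepsilon+2\gamma)-2\log_2(1/\gamma)-5\ \le\ n(\varepsilon)\ \le\ \Big\lceil\frac{\log\mathcal N(\varepsilon-\gamma)}{2\gamma^2}\Big\rceil .$$

*(b) We have $\inf\{\varepsilon:n(\varepsilon)<\infty\}=\inf\{\varepsilon:\mathcal N(\varepsilon)<\infty\}=\Delta$. In particular, the problem is learnable to every positive accuracy if and only if $\Delta\le0$.*

The proof is in Appendix A.3. It shows that every learnable problem can be solved by empirical risk minimization over a finite class fixed in advance.

For binary $S=B$ and the zero-one loss, $\Delta\le0$ says that all weak limits are binary. This is equivalent to total boundedness, so we recover the criterion of [BI91].

**Proof outline of Theorem 2.** Running a learner on random labels gives a distribution over predictors that serves each source with probability at least $\gamma2^{-n}/3$. This step is familiar [BI91, HKLM22]. Turning the distribution into a cover by a union bound would introduce the size of $S$. We use instead that the excess risk is an inner product of two bounded vectors, one depending on $f$ and one on $s$. A dimension-free margin bound then produces a cover.

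### 4.2 A constant-factor bound for the square loss

Let $R_n$ be the minimax expected excess risk with $n$ examples.

**Theorem 3.** *Consider the square loss, and let $\mu$, $S$ and $B$ be arbitrary with $|s|\le c<1$ for all $s\in S$. For all $n$ and $t$,*
$$\Gamma\Big(\frac n{1-c^2}\Big)\ \le\ R_n\ \le\ \Gamma(t)+\mathbb P(N_t>n).$$
*Consequently, for all $\varepsilon$ and all $\delta\in(0,1)$, with $T=T(\varepsilon)$ and $L=\log(1/\delta)$,*
$$n(\varepsilon)\ge(1-c^2)\,T\qquad\text{and}\qquad n(\varepsilon+\delta)\le\big\lceil T+\sqrt{2TL}+L\big\rceil .$$
*The upper bounds also hold for $c=1$.*

The proof is in Appendix A.4. If label probabilities lie in $[1/4,3/4]$, the leading terms differ by a factor of $4/3$. The slack $\delta$ enters only logarithmically, so it can be taken much smaller than $\varepsilon$.

**Proof outline of Theorem 3.** By (2), the excess risk is a squared estimation error minus a term that the learner cannot affect. A minimax theorem reduces the problem to finitely supported priors. For each prior, Theorem 1 compares the estimation errors with no multiplicative loss, so the benchmark term can be subtracted from both sides.

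### 4.3 Discussion of the bounds

**Tightness of Theorem 2.** Consider the zero-one loss on $d$ equally likely points, with $B=\{-1,1\}^d$ and small $\varepsilon$. If $S=B$, then $\log\mathcal N(1/4)\ge d/8$ by Hoeffding's inequality, and memorization gives $n(\varepsilon)\le\lceil d\log(1/\varepsilon)\rceil$. If $S=4\varepsilon B$, then $\mathcal N(0)\le2^d$, while Assouad's lemma gives $n(\varepsilon)=\Omega(d/\varepsilon^2)$. Both ends of the range therefore occur, up to a logarithm.

**The role of noise.** The lower bound in Theorem 3 needs $c<1$. Let $S=B$ consist of the constants $1$ and $1-a$, and take $\varepsilon=a^2/8$. Looking for a negative label gives $n(\varepsilon)=O(1/a)$, whereas scaling gives $T(\varepsilon)=\Theta(1/a^2)$.

**Guarantees in probability.** The lower bound in Theorem 2(a) holds, with the same proof, for learners that have excess risk at most $\varepsilon$ with probability $1/3$. By Hoeffding's inequality, $2\gamma^{-2}\log(2\mathcal N(\varepsilon-\gamma)/\delta)$ examples suffice for confidence $1-\delta$.

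Theorem 3 also carries over. Let $n_{\mathrm{pac}}(\varepsilon)$ be the sample complexity of achieving excess risk at most $\varepsilon$ with probability $2/3$.

**Proposition 2.** *Consider the square loss, and let $(u,v)$ be either $(n,n_{\mathrm{pac}})$ or $(n_{\mathrm{pac}},n)$. There is a universal constant $C$ such that, for $\gamma\in(0,1]$,*
$$v(\varepsilon+\gamma)\le2u(\varepsilon)+C\gamma^{-1}\log(2/\gamma)\log(u(\varepsilon)+2).$$

The proof is in Appendix A.5.

**Other targets and losses.** We prove Theorem 3 for any target $\Psi(s)$ in the unit ball of a separable Hilbert space. It therefore also covers the estimation of bounded functionals, such as the best risk achievable in $B$ [KV18]. Appendix A.4 further extends it to the logarithmic loss.

## 5 Examples

### 5.1 Two linear models

Let $U$ and $V$ be finite-dimensional spaces of bounded functions. Take $S=\{s\in U:|s|\le1\}$ and $B=V$. There is an orthonormal basis $(\varphi_j)$ of $U$ in which $\operatorname{dist}(s,V)^2=\sum_j s_j^2\sin^2\vartheta_j$, where $\vartheta_j\in[0,\pi/2]$ are the principal angles. Define
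$$D=\sum_j(1-\sin\vartheta_j)^2.$$

**Corollary 1.** *If $D>0$, then $n(\varepsilon)=(1+o(1))D/\varepsilon$ as $\varepsilon\downarrow0$ for the square loss.*

The proof is in Appendix A.6. The effective dimension $D$ equals $\dim U$ when $U\subseteq V$ and vanishes when the spaces are orthogonal.

### 5.2 Random label noise

Let $H$ be any class of binary functions, and let $T_0$ be the denoising time of $(H,B_0)$ for some benchmark class $B_0$. Flip each label with probability $\eta\in(0,1/2)$. With $c=1-2\eta$, the source class becomes $cH$, and we use the benchmark class $cB_0$.

Rescaling the white noise gives $T(c^2\varepsilon)=T_0(\varepsilon)/c^2$. By Theorem 3, the sample complexity at accuracy $c^2\varepsilon$ is at least $4\eta(1-\eta)T_0(\varepsilon)/(1-2\eta)^2$. Up to the slack in that theorem, it is at most $T_0(\varepsilon)/(1-2\eta)^2$. One geometric quantity thus describes all noise levels bounded away from zero.

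The two problems of Proposition 1 have the same denoising time. For $c=1/2$, their sample complexities differ by a factor of order $1/\varepsilon$ under the zero-one loss, but by essentially at most $4/3$ under the square loss.

## 6 Related work

**Learning with two classes.** The closest work is [HP23], which introduced comparative learning and comparative regression. For a known marginal, Hu, Peale and Reingold [HPR22] characterized realizable multiaccuracy by a metric entropy. That task asks for an approximation of the source in a seminorm, which comparative learning does not require. Other work on known marginals [BI91, BLP08, ADDST25, DP26] concerns one class, as do the entropy bounds for misspecified regression in [RST17].

**Equivalence of experiments.** Regression is asymptotically equivalent to white noise in Le Cam's sense under smoothness assumptions [BL96], including for binary responses [GN98]. Such equivalences can fail at low smoothness [BZ98]. Theorem 1 covers fewer losses and changes the sample size by a constant. In return, it holds for all classes and all sample sizes.

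**Comparison of channels.** Theorem 1 is a comparison of the "less noisy" type of Körner and Marton [KM77], whose $\chi^2$ formulation is due to Makur and Polyanskiy [MP18]. The exchange argument in our proof is an approximate form of the known tensorization of this order [PW17]. Polyanskiy and Wu [PW20] used that order to bound noisy observations by erasure channels. We add a two-sided comparison between sampling a real-valued function and observing it in white noise.

**Comparison of sample complexities.** The table omits slack in the accuracy and additive lower-order terms. Its first two rows also omit constants and logarithmic factors.

| Setting | Lower bound | Upper bound | Reference |
|---|---|---|---|
| Unknown marginal, zero-one loss | $\mathrm{VC}(S,B)/\varepsilon$ | $\mathrm{VC}(S,B)/\varepsilon^2$ | [HP23] |
| Known marginal, bounded loss | $\log\mathcal N$ | $(\log\mathcal N)/\varepsilon^2$ | Theorem 2 |
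| Known marginal, square loss | $(1-c^2)T$ | $T$ | Theorem 3 |

## 7 Conclusion

With a known marginal, competitive covers characterize comparative learnability for every bounded loss. For the square loss and noisy labels, the denoising time determines the sample complexity up to a constant. Under the zero-one loss our bounds leave a polynomial factor in the accuracy, and Proposition 1 shows that any description by $L^2$ distances must leave one. Our upper bounds are statistical, and we make no claim about computational efficiency.

# Appendix

## A Proofs of the main results

### A.1 Proof of Proposition 1

**The two problems.** Let $\theta$ range over $\{-1,1\}^d$. The power series $\frac2\pi\arcsin z=\sum_{j\ge1}p_jz^j$, familiar from proofs of Grothendieck's inequality, has nonnegative coefficients that sum to one.

- In problem I, let $x\sim N(0,I_d)$ and $h_\theta(x)=\operatorname{sign}(\theta^\top x)$.
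- In problem II, let $x=(i_1,\dots,i_J)$, where $J\sim(p_j)$ and the indices are independent and uniform on $\{1,\dots,d\}$. Let $h_\theta(x)=\theta_{i_1}\cdots\theta_{i_J}$.

In both problems, $\langle h_\theta,h_{\theta'}\rangle=\frac2\pi\arcsin(\theta^\top\theta'/d)$. This is Sheppard's formula in the first and the power series in the second.

Append to the covariate independent variables $u_\theta$, uniform on $[-1,1]$, one for each $\theta$. With $\kappa=4\varepsilon/c\le1$, define the sources and benchmarks by
$$s_\theta=c\,h_\theta,\qquad b_\theta=\operatorname{sign}(\kappa h_\theta-u_\theta).$$
Then $\langle b_\theta,s_{\theta'}\rangle=\kappa c\langle h_\theta,h_{\theta'}\rangle$. Moreover, $\|b_\theta\|=1$ and $\langle b_\theta,b_{\theta'}\rangle=\kappa^2\langle h_\theta,h_{\theta'}\rangle$ for $\theta\ne\theta'$. All inner products thus agree across the problems.

The best benchmark has correlation $4\varepsilon$ with $s_\theta$. Hence the expected excess risk is at most $\varepsilon$ exactly when $\mathbb E\langle\hat f,s_\theta\rangle\ge2\varepsilon$.

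**Upper bound for problem I.** Let $\lambda=26\varepsilon^2/c^4$ and $n=\lceil\lambda d\rceil$. Output $\hat f(x)=\operatorname{sign}(w^\top x)$, where $w=\sum_iY_ix_i$.

The component $w_\parallel$ of $w$ along $\theta$ is a sum of $n$ independent terms with mean $c\sqrt{2/\pi}$ and variance at most one. The orthogonal component satisfies $\|w_\perp\|_2^2\sim n\chi^2_{d-1}$. Neither law depends on $\theta$. As $d\to\infty$, the ratio $w_\parallel/\|w_\perp\|_2$ converges in probability to
$$z=c\sqrt{2\lambda/\pi}=\sqrt{52/\pi}\,\varepsilon/c\in(4\varepsilon/c,1].$$
By Sheppard's formula and bounded convergence,
$$\mathbb E\langle\hat f,s_\theta\rangle=\frac{2c}\pi\,\mathbb E\arctan\frac{w_\parallel}{\|w_\perp\|_2}\ \longrightarrow\ \frac{2c}\pi\arctan z\ge\frac{cz}2>2\varepsilon.$$

**Lower bound for problem II.** Draw $\theta$ uniformly, and reveal the values $h_\theta(x_i)$, from which the noisy labels can be simulated. Associate with $x$ the vector $v(x)=e_{i_1}+\dots+e_{i_J}\in\mathbb F_2^d$. Let $E$ be the span of the $n$ training vectors. If a test point has $v(x)\notin E$, then $h_\theta(x)$ is uniform given the training data.

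Condition on $J$ and on all but the last index of the test point. The event $v(x)\in E$ then requires $e_{i_J}$ to lie in a fixed coset of $E$. This coset spans a space of dimension at most $n+1$, so it contains at most $n+1$ standard basis vectors. Therefore $\mathbb E\langle\hat f,s_\theta\rangle\le c(n+1)/d$, which gives the claim. ∎

### A.2 Proof of Theorem 1

By summing over an orthonormal basis of the span of its values, we may assume that $g$ is real-valued. For an observation $O$, define
$$V(O)=\operatorname{Var}(\mathbb E[g\mid O])=\operatorname{Var}(g)-\mathrm{mmse}(g\mid O).$$
Define also
$$m(x)=\mathbb E\,s_\theta(x),\qquad k(x)=\operatorname{Cov}(g,s_\theta(x)).$$
By Cauchy–Schwarz, $\|k\|^2\le\operatorname{Var}(g)$.

**Step 1: Exchanging observations.** Suppose that two experiments $O$ and $O'$ satisfy
$$\mathrm{mmse}(g\mid O)\le\mathrm{mmse}(g\mid O')+\eta\operatorname{Var}(g)\tag{3}$$
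for some $\eta\geq 0$ and *every* prior on the finite parameter set. Let $H$ be conditionally independent of them given $\theta$. Apply (3) to the posterior given $H$ and take expectations. Since $\mathbb E\operatorname{Var}(g\mid H)\le\operatorname{Var}(g)$, we obtain
$$\mathrm{mmse}(g\mid O,H)\le\mathrm{mmse}(g\mid O',H)+\eta\operatorname{Var}(g).$$
Replacing one observation at a time shows that (3) holds for $K$ conditionally independent copies of each experiment, with $K\eta$ in place of $\eta$.

**Step 2: One labeled example.** The covariate $X$ is independent of $\theta$. Given $X=x$, the label has mean $m(x)$, variance $1-m(x)^2$, and covariance $k(x)$ with $g$. Every function of a binary label is affine in it, so
$$\mathbb E[g\mid X,Y]=\mathbb Eg+\frac{k(X)}{1-m(X)^2}\,(Y-m(X)).$$
Where $|m|=1$ we have $k=0$, and we read the ratio as zero. It follows that
$$V_1:=V(X,Y)=\int\frac{k^2}{1-m^2}\,d\mu\ \ge\ \|k\|^2.\tag{4}$$

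**Step 3: Proof of (b).** Let $t_0=1/(1-c^2)$ and $h=k/(1-m^2)$. Consider the statistic
$$A=Z_{t_0}(h)/t_0=\langle s_\theta,h\rangle+\sqrt{1-c^2}\,W(h).$$
We have $\operatorname{Cov}(g,A)=\langle k,h\rangle=V_1$.

Since $\mu$ is a probability measure, Jensen's inequality gives $\langle s_\theta-m,h\rangle^2\le\int h^2(s_\theta-m)^2d\mu$. Also, $\operatorname{Var}(s_\theta(x))\le c^2-m(x)^2$. Therefore
$$\operatorname{Var}(A)\le\int h^2\big[(c^2-m^2)+(1-c^2)\big]\,d\mu=V_1.$$
By Cauchy–Schwarz,
$$V_1^2=\operatorname{Cov}(\mathbb E[g\mid Z_{t_0}],A)^2\le V(Z_{t_0})\,V_1,$$
and so $V(Z_{t_0})\ge V_1$. This is (3) with $O=Z_{t_0}$, $O'=(X,Y)$ and $\eta=0$. Step 1 with $K=n$, together with sufficiency of the sum, proves (b).

**Step 4: Proof of (a).** Let $0<\tau\le1/4$, and center $g$. Put $u_\theta=s_\theta-m$. Then $\mathbb Eu_\theta=0$, $\mathbb E\|u_\theta\|^2\le1$ and $\|u_\theta\|\le2$.

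Let $Q$ be the law of $Z_\tau$ with signal $m$, and let $W'(h)=(Z_\tau(h)-\tau\langle m,h\rangle)/\sqrt\tau$. Under $Q$, this process has the law of $W$. The likelihood ratio of signal $s_\theta$ with respect to $Q$ is
$$L_\theta=\exp\big(\sqrt\tau\,W'(u_\theta)-\tau\|u_\theta\|^2/2\big).$$
By Jensen's inequality, $\mathbb E_\theta L_\theta\ge e^{-\tau/2}$. With $\theta'$ an independent copy of $\theta$, we get
$$V(Z_\tau)=\mathbb E_Q\frac{(\mathbb E_\theta[g(\theta)L_\theta])^2}{\mathbb E_\theta L_\theta}\le e^{\tau/2}\,\mathbb E\big[g(\theta)g(\theta')e^{\tau\langle u_\theta,u_{\theta'}\rangle}\big].$$

Expand the last exponential. The constant term contributes zero and the linear term contributes $\tau\|k\|^2$. Since $|e^z-1-z|\le z^2$ for $|z|\le1$, the remainder contributes at most $16\tau^2\operatorname{Var}(g)$. Using $e^{\tau/2}\le1+\tau$,
$$V(Z_\tau)\le\tau\|k\|^2+21\tau^2\operatorname{Var}(g).$$

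Now let $O$ be a batch of $N_\tau$ labeled examples. By (4),
$$V(O)\ge(1-e^{-\tau})V_1\ge\tau\|k\|^2-\tau^2\operatorname{Var}(g).$$
Thus (3) holds with $O'=Z_\tau$ and $\eta=22\tau^2$.

Apply Step 1 with $\tau=t/K$. The $K$ batches together are equivalent to $N_t$ examples, and the $K$ white noise observations are equivalent to $Z_t$. The total error is $22t^2\operatorname{Var}(g)/K$, which vanishes as $K\to\infty$. ∎

### A.3 Proof of Theorem 2

For a predictor $f$, define
$$\alpha_f=\int\frac{\ell(f,1)+\ell(f,-1)}2\,d\mu,\qquad\psi_f=\frac{\ell(f,1)-\ell(f,-1)}2.$$
Then $\mathcal R(f,s)=\alpha_f+\langle\psi_f,s\rangle$, which is weakly continuous in $s$. In the separable Hilbert space $\mathbb R\oplus L^2(\mu)\oplus\mathbb R$, we can write
$$\mathcal E(f,s)=\langle a_f,z_s\rangle,\qquad a_f=(\alpha_f,\psi_f,1),\quad z_s=(1,s,-\mathrm{opt}(s)).$$
These vectors satisfy $\|a_f\|\le3/2$ and $\|z_s\|\le\sqrt3$.

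**Upper bound.** Let $\hat f$ minimize the empirical risk $\widehat{\mathcal R}$ over a smallest competitive cover $F$ at level $\varepsilon-\gamma$. By Hoeffding's lemma,
$$\mathbb E\,\mathcal R(\hat f,s)-\min_{f\in F}\mathcal R(f,s)\le\mathbb E\max_{f\in F}\big(\mathcal R(f,s)-\widehat{\mathcal R}(f)\big)\le\sqrt{\frac{\log|F|}{2n}}.$$
This is at most $\gamma$ for the stated $n$. If $|F|=1$, no examples are needed.

**Lower bound.** Take a learner with $n$ examples and expected excess risk at most $\varepsilon$. Markov's inequality, applied to $\mathcal E+1\ge0$, gives
$$\mathbb P\big(\mathcal E(\hat f,s)\le\varepsilon+\gamma\big)\ge\frac\gamma{1+\varepsilon+\gamma}\ge\frac\gamma3.$$
Let $\nu$ be the law of the output on $n$ examples from $P_0$. Since $dP_s^n/dP_0^n\le2^n$, every $s\in S$ satisfies
$$\nu\{f:\mathcal E(f,s)\le\varepsilon+\gamma\}\ge p:=\gamma2^{-n}/3.$$

Let $\chi$ equal one on $(-\infty,\varepsilon+\gamma]$, equal zero on $[\varepsilon+2\gamma,\infty)$, and be linear in between. Draw $f_1,\dots,f_M$ independently from $\nu$. Symmetrization and contraction, as in the usual margin bound [BM02], give
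$$\mathbb E\sup_{s\in S}\Big[\int\chi(\mathcal E(f,s))\,d\nu(f)-\frac1M\sum_i\chi(\mathcal E(f_i,s))\Big]\le\frac{2\sqrt3}{\gamma M}\,\mathbb E\Big\|\sum_i\sigma_ia_{f_i}\Big\|\le\frac{3\sqrt3}{\gamma\sqrt M}.$$
Here the $\sigma_i$ are independent random signs, and the supremum is measurable by separability.

For $M=\lceil36/(\gamma p)^2\rceil$, the right side is less than $p$. Each integral is at least $p$, so some realization makes the empirical average positive for every $s$. That realization is a competitive cover at level $\varepsilon+2\gamma$. Hence $\mathcal N(\varepsilon+2\gamma)\le325\cdot4^n/\gamma^4$, and taking logarithms proves (a).

**The threshold.** Part (a) gives the first equality in (b).

Suppose that $\mathcal N(\varepsilon)<\infty$ and $s_k\rightharpoonup\bar s$. Pass to a subsequence along which $\mathrm{opt}(s_k)$ tends to its lower limit and one member $f$ of the cover serves every $s_k$. Weak continuity gives $\mathcal R(f,\bar s)\le\liminf_k\mathrm{opt}(s_k)+\varepsilon$. Thus $\Delta\le\varepsilon$.

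Suppose instead that $\mathcal N(\varepsilon)=\infty$. Choose $f_1,f_2,\dots\in G$ such that the vectors $a_{f_j}$ are dense in $\{a_f:f\in G\}$. For each $k$, there is $s_k\in S$ with $\mathcal E(f_j,s_k)>\varepsilon$ for all $j\le k$. A subsequence converges weakly to some $\bar s$. Along it, $\mathcal R(f_j,\bar s)\ge\liminf_k\mathrm{opt}(s_k)+\varepsilon$ for every $j$. By density, this holds for every $f\in G$. Thus $\Delta\ge\varepsilon$, which proves (b). ∎

### A.4 Proof of Theorem 3

We consider the more general loss $\|\hat\Psi-\Psi(s)\|^2-o(s)$. Here $\Psi$ maps $S$ into the unit ball of a separable Hilbert space $\mathbb H$, and $o$ is any real function on $S$. Accordingly, $\Gamma(t)=\sup_\pi[\mathrm{mmse}^{\mathrm{wn}}_t(\Psi)-\mathbb E_\pi o]$.

Comparative regression is the case $\Psi(s)=s$ and $o(s)=\operatorname{dist}(s,B)^2$. In that case, clipping an estimate to $[-1,1]$ can only reduce its loss.

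**Reduction to priors.** Deterministic estimators with values in the unit ball form a closed, bounded, convex subset of $L^2(P_0^n;\mathbb H)$. This set is weakly compact. For each $s$, the risk is convex in the estimator. It is also norm-continuous, because $dP_s^n/dP_0^n\le2^n$, and hence weakly lower semicontinuous.

We use the following minimax theorem [Fan53]. If a real function is convex and lower semicontinuous in a variable from a compact convex set, and concave in a variable from a convex set, then the minimum and the supremum can be exchanged. It gives
$$R_n=\sup_\pi\big[\mathrm{mmse}^{\mathrm{lab}}_n(\Psi)-\mathbb E_\pi o\big],\tag{5}$$
where $\pi$ ranges over finitely supported priors, and it shows that $R_n$ is attained. Randomization does not help, since it cannot reduce a Bayes risk.

**The risk bounds.** The lower bound follows from (5) and Theorem 1(b). For the upper bound, note that $\mathrm{mmse}^{\mathrm{lab}}_j(\Psi)$ is non-increasing in $j$ and lies in $[0,1]$. By Theorem 1(a),
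$$\mathrm{mmse}^{\mathrm{lab}}_n(\Psi)\le\mathbb E\,\mathrm{mmse}^{\mathrm{lab}}_{N_t}(\Psi)+\mathbb P(N_t>n)\le\mathrm{mmse}^{\mathrm{wn}}_t(\Psi)+\mathbb P(N_t>n).$$
Substituting in (5) gives the upper bound, without using $c<1$.

**The sample complexity bounds.** If $R_n\le\varepsilon$, then $\Gamma(n/(1-c^2))\le\varepsilon$, and so $n\ge(1-c^2)T$.

Conversely, Bernstein's inequality gives $\mathbb P(N_t>t+\sqrt{2tL}+L/3)\le e^{-L}$. Choose $t>T$ close enough to $T$ that this threshold is at most $T+\sqrt{2TL}+L$. Since $\Gamma(t)\le\varepsilon$, the stated sample size gives $R_n\le\varepsilon+\delta$. ∎

**Extension to the logarithmic loss.** Let $\ell(a,y)=-\log((1+ay)/2)$, with $|s|\le c<1$ and $\mathrm{opt}(s)$ finite for all $s\in S$. Define $\Gamma(t)$ as the supremum, over finitely supported priors, of the Bayes excess risk given $Z_t$. Then Theorem 3 holds as stated.

To see this, let $M(x)=\mathbb E[s(x)\mid\text{data}]$. The Bayes risk lies in $[0,1]$ and equals $\log2-\int\mathbb E\,\phi(M(x))\,d\mu(x)$, where
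$$\phi(z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}=\int_{-1}^1\frac{1-|\lambda|}2\,\frac{z^2}{1+\lambda z}\,d\lambda.$$
Such integral representations are a standard way to pass from $\chi^2$ to relative entropy [MP18].

Fix $x$ and $\lambda$. Let $\mathbb E'$ refer to the prior proportional to $(1+\lambda s(x))\pi(s)$, and let $g=s(x)/(1+\lambda s(x))$. By Bayes' rule,
$$\mathbb E\frac{M(x)^2}{1+\lambda M(x)}=\big(1+\lambda\,\mathbb Es(x)\big)\ \mathbb E'\big[(\mathbb E'[g\mid\text{data}])^2\big].$$
Theorem 1, applied to this prior, orders the right side across experiments. It therefore orders the Bayes risks in the same way as the mean squared errors. The rest of the proof is unchanged once predictions are restricted to $[-c,c]$, where the loss is convex and Lipschitz.

### A.5 Proof of Proposition 2

Throughout, $C$ denotes universal constants. Take a learner of either kind at accuracy $\varepsilon$. By adding unused examples, we may assume that it uses $n\ge2$ of them.

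Let $G_s=\{f:\mathcal E(f,s)\le\varepsilon+\gamma/2\}$. The output lies in $G_s$ with probability at least $p=\gamma/9$. This is immediate for a guarantee in probability. For a guarantee in expectation, it is trivial if $\varepsilon+\operatorname{dist}(s,B)^2\ge4$, and otherwise follows from Markov's inequality for $\|\hat f-s\|^2$.

**Resampling.** Take a pool of $n$ pairs of examples. From each pair, select one example by a fair coin. With probability $1/n$, replace it by a fresh draw from $P_0$, which we can generate because $\mu$ is known. Run the learner on the result with a fresh random seed. Let $\nu$ be the law of its output given the pool.

**Claim.** For every $s\in S$,
$$\mathbb E\log\frac1{\nu(G_s)}\le K:=C\log(2/\gamma)\log(n+2).$$

**Proof of claim.** Let $P'$ be the joint law of the seed and $n$ examples from $P_s$, conditioned on the output lying in $G_s$. Its relative entropy from the unconditioned law is at most $\log(1/p)$.

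We bias the resampling choices so that the seed and the resampled examples have law $P'$. The biased process lands in $G_s$ almost surely. By data processing, its relative entropy from the original process, given the pool, is at least $\log(1/\nu(G_s))$. It remains to bound the expectation of this relative entropy.

Draw the seed from its marginal under $P'$. At step $i$, let $L$ be the density with respect to $P_s$ of the $i$th example under $P'$, given the seed and the earlier resampled examples. The $i$th pair is independent of this history. Define
$$\kappa=\int(L\log L-L+1)\,dP_s,\qquad w=(L-1)\mathbf 1\{|L-1|\le\tfrac14\},\qquad\varphi=w-\int w\,dP_s,$$
and let $r=\frac12\int|L-1-\varphi|\,dP_s$. Note that $|\varphi|\le1/2$.

Up to constants, $z\log z-z+1$ dominates $(z-1)^2$ when $|z-1|\le1/4$, dominates $|z-1|$ otherwise, and dominates $z\log z$ when $z\ge2$. Using also $\int(L-1)\,dP_s=0$, we obtain
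$$\int\varphi^2\,dP_s\le C\kappa,\qquad r\le\int_{|L-1|>1/4}|L-1|\,dP_s\le C\kappa,\qquad\int_{L>2}L\log L\,dP_s\le C\kappa.$$

Select the first example $\zeta$ of the pair with probability $1/2+\varphi(\zeta)$, and the second otherwise. The selected example has density $1+\varphi$. Replace it with probability $(1+\varphi-L)_+/(1+\varphi)$, evaluated at that example, by a draw from the density $(L-1-\varphi)_+/r$. The result has density exactly $L$. If $r=0$, no replacement occurs.

The expected relative entropies of the three choices are bounded as follows.

- The selection coin costs at most $4\int\varphi^2\,dP_s$.
- The replacement coin costs at most $r\log n+2/n$.
- Since $dP_s/dP_0\le2$, the replacement draw costs at most $\int(L-1-\varphi)_+\log(2L/r)\,dP_s\le r\log(4/r)+C\kappa$.

Because $r\log(1/r)\le r\log n+1/n$, the step costs at most $C\kappa\log(n+2)+3/n$. By the chain rule, the cost of the seed and the expected values of $\kappa$ over all steps sum to at most $\log(1/p)$. Summing over the steps proves the claim.

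**Aggregation.** We use two known results for the square loss with labels and predictions in $[-1,1]$, applied to $m$ fresh examples.

1. For any prior $\nu$, the progressive mixture rule has expected risk at most $\int\mathcal R\,d\rho+8\,\mathrm{KL}(\rho\|\nu)/(m+1)$ for every distribution $\rho$ [Aud09].
2. Given $M$ predictors, the empirical star algorithm has, with probability $1-\delta$, risk at most that of the best one plus $C\log(2M/\delta)/m$ [Aud07].

For a guarantee in expectation, apply the first result with $\rho=\nu(\cdot\mid G_s)$. The expected excess risk is at most $\varepsilon+\gamma/2+8K/(m+1)$.

For a guarantee in probability, Markov's inequality gives $\nu(G_s)\ge e^{-10K}$ with probability at least $0.9$. On that event, $M=\lceil3e^{10K}\rceil$ draws from $\nu$ include a member of $G_s$ with probability at least $0.95$. Apply the second result with $\delta=0.1$. The total failure probability is at most $1/4$.

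In both cases, $m=\lceil CK/\gamma\rceil$ suffices. ∎

### A.6 Proof of Corollary 1

Consider the white noise estimator $\hat s_j=(1-\sin\vartheta_j)Z_t(\varphi_j)/t$. Its squared bias is $\operatorname{dist}(s,V)^2$ and its total variance is $D/t$. Hence $\Gamma(t)\le D/t$. Theorem 3, at accuracy $\varepsilon-\varepsilon^2$ with $\delta=\varepsilon^2$, gives $n(\varepsilon)\le(1+o(1))D/\varepsilon$.

For the lower bound, take time $t=1$ and independent coordinates $s_j\sim N(0,v_j)$. The Bayes excess risk is
$$\sum_j\Big[\frac{v_j}{1+v_j}-v_j\sin^2\vartheta_j\Big],$$
and its supremum over $v_j\ge0$ is $D$.

Approximate such a prior, weakly and in second moments, by finitely supported priors. With $q$ the standard Gaussian density, the minimum mean squared error under a prior $\pi$ equals
$$\frac12\int\frac{\iint\|s-s'\|^2q(z-s)q(z-s')\,d\pi(s)\,d\pi(s')}{\int q(z-s)\,d\pi(s)}\,dz.$$
The integrand converges pointwise under weak convergence of $\pi$. By Fatou's lemma, finitely supported priors on $U$ therefore have Bayes excess risk arbitrarily close to $D$.

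Scaling such a prior by $t^{-1/2}$ and observing at time $t$ divides its Bayes excess risk by $t$. For any fixed $c\in(0,1)$, the scaled support lies in $cS$ once $t$ is large. Thus $t\,\Gamma(t)\to D$ for the source class $cS\subseteq S$. Theorem 3 now gives $\liminf_{\varepsilon\downarrow0}\varepsilon\,n(\varepsilon)\ge(1-c^2)D$, and we let $c\to0$. ∎
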